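# A SHORT PROOF OF TRACKING FOR LEARNED CARDINALITY ESTIMATION UNDER DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query-driven cardinality estimator sees past queries and their answers, but never the database. It was recently shown that one such estimator, the multiplicative-weights algorithm DUSS, stays accurate while both the queries and the data drift gradually. The known proof goes through ε-approximations, covering numbers, chaining, Rademacher contraction, and a generalization theorem for drifting distributions. We give a direct proof from two elementary inequalities, one about a single weight update and one about a single observation. Its only outside ingredient is the classical polynomial bound on the number of cells formed by ranges of finite VC-dimension. The proof also reduces the factor $\log^4\varepsilon^{-1}$ in the window size and the drift rate to $\log\varepsilon^{-1}$. The accompanying regret and sample-complexity bounds follow from the same two inequalities.

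## 1 INTRODUCTION

A query optimizer needs to know roughly how many tuples a query will return. In the *query-driven* approach, this number is predicted from the answers to earlier queries. The task is hardest when the workload and the table both change, because old answers gradually stop being correct.

Anonymous (n.d.), henceforth *the source paper*, introduced the algorithm DUSS (*Dynamically Updated Support Set*) for this setting. Its main guarantee, Theorem 4.5 there, concerns range spaces of bounded VC-dimension. With a window of $\Theta(\varepsilon^{-2}\log^4\varepsilon^{-1})$ observations, DUSS keeps its expected error at level $\varepsilon$ under drift of order $\varepsilon^3/\log^4\varepsilon^{-1}$ per step, however large its support set is. The algorithm is elementary, but its analysis draws on a good deal of empirical-process theory. This raises a question: *can the guarantee be proved with tools as elementary as the algorithm?*

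**Our contributions.** We show that it can.

1. We control the updates of DUSS, including its revisits and resets, by a one-line potential estimate (Lemma 4.1).
2. We prove the required generalization bound by a three-line inequality that replaces one observation by one random sign (Lemma 4.4). The inequality uses $2ab\le a^2+b^2$, Jensen's inequality, and $\max(a,b)+\min(a,b)=a+b$.
3. We deduce the tracking theorem for the same algorithm under the same hypotheses, in a wider range of parameters (Theorem 4.5).
4. We recover the regret bound (Section 4.1), the tracking bound for sliding-window learners (Theorem 4.3), and the static sample complexity (Theorem 2.1). For geometric ranges in $\mathbb R^d$, the last improves from $O(d^2\varepsilon^{-2}\log^4\varepsilon^{-1})$ to $O(d\,\varepsilon^{-2}\log(2d/\varepsilon))$.

**Related Work.** Hu et al. (2022) proved that selectivity functions are learnable in the static setting, and Wu et al. (2025) treated signed measures. Shen et al. (2026) bound the regret against the best fixed database on a finite domain, which is a different objective from tracking. We take the tracking model, and the way discrepancy is summed over a window, from Mohri & Muñoz Medina (2012). From the source paper we keep the use of cell counting and the overall plan: show that DUSS fits its window, and then that fitting the window suffices. Our potential is the usual relative-entropy potential for multiplicative updates (Kivinen & Warmuth, 1997), which Hardt & Rothblum (2010) applied to linear queries.

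Standard tools already offer a shortcut through the statistical half of the source proof. Selectivity functions are mixtures of point indicators, and mixing does not increase Rademacher complexity (Koltchinskii & Panchenko, 2002; Bartlett & Mendelson, 2002). This removes the covering numbers and the chaining. It still requires symmetrization with a second sample, the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12), and a maximal inequality. The closest argument to ours is that of Lecué & Rigollet (2014) on aggregation. They apply symmetrization and contraction to an exponential moment and then pass to the vertices of a simplex.

We borrow the exponential moment and the passage to vertices, as well as the coordinate-by-coordinate scheme of the usual proof of contraction. Our one-observation inequality is a special case of what symmetrization and contraction give together. The simplification is that, for the absolute loss, it can be checked directly, with no second sample and no case analysis. Neither theorem is then needed.

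## 2 THE LEARNING MODEL

Let $\Sigma=(\mathsf X,\mathsf R)$ be a range space. For a distribution $p$ on $\mathsf X$, the *selectivity* of $R\in\mathsf R$ is $p(R)$. We identify a family $\mathcal D$ of distributions with its class of selectivity functions. An *observation* is a pair $z=(R,s)\in\mathsf R\times[0,1]$. For a distribution $W$ of observations, set
$$\ell_p(z)=|p(R)-s|,\qquad \mathrm{err}_W(p)=\mathbb E_{z\sim W}\,\ell_p(z).$$
As usual, suprema over $\mathcal D$ are assumed measurable. This is automatic for DUSS, whose hypotheses lie in a finite-dimensional simplex.

**Cells.** Given $m$ ranges, two points lie in the same *cell* if they belong to exactly the same ranges among them. Let $N(m)$ be the largest possible number of cells. If $\Sigma$ has finite VC-dimension $v$, then
$$N(m)\le(m+1)^\kappa\quad\text{for all }m\ge1, \tag{1}$$
with $\kappa=2^{v+1}$. This is the Sauer–Shelah lemma for the dual range space (Matoušek, 2002, Sections 10.2–10.3). Below, $\kappa\ge1$ is any constant for which (1) holds.

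For geometric ranges in $\mathbb R^d$ one can take $\kappa=O(d)$. Boxes have $N(m)\le(4m+1)^d$, since their endpoints cut each axis into at most $4m+1$ pieces. Ranges defined by a bounded number of polynomial inequalities of bounded degree, such as balls and halfspaces, have $N(m)\le(m+1)^{O(d)}$ (Matoušek, 2002, Section 6.2).

### 2.1 The static setting

Here the learner receives $m$ independent observations from a fixed, arbitrary $W$.

**Our results.** The following contains Theorems 2.1 and C.1 of the source paper. It is proved in Appendix C and is not needed for tracking.

**Theorem 2.1.** *Let $\varepsilon,\delta\in(0,1)$ and $m\ge128\,\varepsilon^{-2}\ln\frac{N(m)+1}{\delta}$. Let $\hat p\in\mathcal D$ minimize the average loss on the sample to within $\varepsilon/4$. With probability at least $1-\delta$,*
$$\mathrm{err}_W(\hat p)\le\inf_{q\in\mathcal D}\mathrm{err}_W(q)+\varepsilon.$$
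*Hence the sample complexity of $\mathcal D$ is $O\big(\varepsilon^{-2}(\kappa\log(2\kappa/\varepsilon)+\log\delta^{-1})\big)$.*

### 2.2 The dynamic setting

Now the observations $z_t=(R_t,s_t)\sim W_t$ are independent, but their distributions vary. The sequence is *realized* by data distributions $D_1,D_2,\dots$ if $s_t=D_t(R_t)$. After seeing $z_1,\dots,z_t$, the learner holds a hypothesis $p_t\in\mathcal D$. The *window* $\mathcal Z_{t,m}$ consists of the latest $\min(t,m)$ observations.

**Discrepancy and tracking.** The sequence has *discrepancy at most $\Delta$* if
$$|\mathrm{err}_{W_t}(p)-\mathrm{err}_{W_{t+1}}(p)|\le\Delta\quad\text{for all }t\text{ and all }p\in\mathcal D.$$
A learner *$(\Delta,\varepsilon)$-tracks* $\mathcal D$ if there is a $t_0$ such that, on all such sequences and for all $t\ge t_0$,
$$\mathbb E\,\ell_{p_t}(z_{t+1})\le\inf_{q\in\mathcal D}\mathrm{err}_{W_{t+1}}(q)+\varepsilon .$$

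**Representative supports.** A finite set $\mathsf S\subseteq\mathsf X$ is *$\rho$-representative* if for every $t$ there is a distribution $u_t$ on $\mathsf S$ with $|u_t(R)-D_t(R)|\le\rho$ for all $R\in\mathsf R$. The source paper also requires $u_t$ to be uniform on a multiset, which we do not need.

## 3 THE DUSS ALGORITHM

We recall the algorithm. Its tolerance is written $\eta\in(0,1)$, to keep it apart from the target error $\varepsilon$. Put $\gamma=\eta/2$.

**Overview.** Each $x\in\mathsf S$ has a weight $\omega(x)$, initially $1$. The total weight is $\Omega$, and the current hypothesis is $p=\omega/\Omega$. DUSS also stores its window, a count of its updates, and a checkpoint $\Omega_{\rm rev}$, initially $|\mathsf S|$.

**Weight-update.** An observation $(R,s)$ is *balanced* if $|p(R)-s|\le\eta$. If it is not, then one of the pairs $(A,a)=(R,s)$ and $(A,a)=(\mathsf X\setminus R,\,1-s)$ satisfies $p(A)<a-\eta$. An *update* multiplies the weights in $A$ by $1+\chi$, where
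$$\chi=\gamma^2/(a-\gamma).$$
To *balance* the observation, DUSS repeats this update until $p(A)\ge a-\eta$. An update raises $p(A)$ by at most $\chi p(A)\le\gamma^2$, so the loop cannot overshoot the balanced interval.

**Revisits and resets.** In step $t$, DUSS slides its window and balances $z_t$. Then, as long as $\Omega>\Omega_{\rm rev}/(1-\gamma)$, it performs a *revisit*: it sets $\Omega_{\rm rev}\leftarrow\Omega$ and balances each observation of the window in turn. If a balancing ends with the update count above $\tau=16\eta^{-3}\ln|\mathsf S|$, DUSS *resets*: it returns to its initial state and processes the observations of $\mathcal Z_{t,m}$ afresh.

## 4 ANALYSIS OF DUSS

Section 4.1 is deterministic and shows that DUSS is accurate on its window. Section 4.2 transfers this accuracy to the next query.

### 4.1 Stable Data and Arbitrary Queries

Say that a distribution $u$ on $\mathsf S$ *fits* an observation $z$ if $\ell_u(z)\le\eta/4$. We measure progress by
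$$\Phi=\sum_{x\in\mathsf S}u(x)\ln p(x).$$
This potential is never positive, and it equals $-\ln|\mathsf S|$ in the initial state. The following lemma is proved in Appendix A.

**Lemma 4.1.** *An update made for an observation that $u$ fits increases $\Phi$ by at least $\gamma^3$.*

**Theorem 4.2.** *Suppose that, for each $t$, some distribution on $\mathsf S$ fits all of $\mathcal Z_{t,m}$. Then every step of DUSS terminates, and $\ell_{p_t}(z)\le3\eta/2$ for all $z\in\mathcal Z_{t,m}$.*

*Proof.* Step $t$ uses only observations of $\mathcal Z_{t,m}$, so Lemma 4.1 applies to all its updates with the same $u$. Hence only finitely many updates occur before the step ends or resets. After a reset, the step makes at most $\gamma^{-3}\ln|\mathsf S|=\tau/2$ further updates, too few for a second reset. Every revisit requires an update since the previous checkpoint, so the step terminates.

At the end of the step, consider the last assignment to $\Omega_{\rm rev}$. It occurred at initialization, at a reset, or at the start of a revisit. Each $z=(R,s)\in\mathcal Z_{t,m}$ has been balanced since then, either in that revisit or on entering the window. Let $q$ be the hypothesis just after this balancing. Since then no weight has decreased, and $\Omega$ has stayed between $\Omega_{\rm rev}$ and $\Omega_{\rm rev}/(1-\gamma)$. Thus $p_t\ge(1-\gamma)q$ pointwise. Summing over $R$ and over its complement gives $|p_t(R)-q(R)|\le\gamma$. Therefore $\ell_{p_t}(z)\le\eta+\gamma$. ∎

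**Regret.** Suppose $\mathsf S$ is $\rho$-representative and every $D_t$ is within total variation distance $\eta/4-\rho$ of $D_1$. Then $u_1$ fits the whole sequence, whatever the queries are. By Lemma 4.1, DUSS never resets and makes at most $8\eta^{-3}\ln|\mathsf S|$ updates. This also bounds the number of predictions with error above $\eta$. An update multiplies $\Omega$ by at most $e^{\gamma^2}$, and a revisit requires growth by more than $e^\gamma$, so there are at most $4\eta^{-2}\ln|\mathsf S|$ revisits. These are the regret and revisit bounds of the source paper.

### 4.2 Gradual Drift of Data and Queries

We first state a bound that holds for every distribution-based learner.

**Theorem 4.3.** *Suppose the discrepancy is at most $\Delta$. Let $t\ge m$, and let $p_t\in\mathcal D$ be chosen from $z_1,\dots,z_t$ by any rule. Write $L_t(p)$ for the average loss of $p$ on $\mathcal Z_{t,m}$. Then*
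$$\mathbb E\,\ell_{p_t}(z_{t+1})\le\mathbb E\,L_t(p_t)+m\Delta+\sqrt{8\ln N(m)/m}. \tag{2}$$
*If $p_t$ minimizes $L_t$ over $\mathcal D$ to within $\alpha$, then moreover $\mathbb E\,L_t(p_t)\le\inf_{q\in\mathcal D}\mathrm{err}_{W_{t+1}}(q)+\alpha+m\Delta$.*

The work lies in the next lemma, which is proved in Appendix B.

**Lemma 4.4.** *Let $z_i\sim W_i$, $1\le i\le m$, be independent, and let*
$$G=\sup_{p\in\mathcal D}\sum_{i=1}^m\big(\mathrm{err}_{W_i}(p)-\ell_p(z_i)\big).$$
*Then $\mathbb E\,e^{\lambda G}\le N(m)\,e^{2\lambda^2m}$ for all $\lambda>0$. Consequently, $\mathbb E\,G\le\sqrt{8m\ln N(m)}$.*

*Proof of Theorem 4.3.* For each index $i$ in the window, $\mathrm{err}_{W_i}$ and $\mathrm{err}_{W_{t+1}}$ differ by at most $m\Delta$ on $\mathcal D$. With $G$ formed from the window, this gives
$$\mathrm{err}_{W_{t+1}}(p_t)\le L_t(p_t)+m\Delta+G/m.$$
Since $z_{t+1}$ is independent of $p_t$, taking expectations yields (2). For the last claim, every fixed $q\in\mathcal D$ satisfies $\mathbb E\,L_t(p_t)\le\mathbb E\,L_t(q)+\alpha\le\mathrm{err}_{W_{t+1}}(q)+m\Delta+\alpha$. ∎

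The main theorem now follows.

**Theorem 4.5.** *Let $\Sigma$ have finite VC-dimension, and let $\mathcal D$ be the discrete distributions on $\mathsf X$. Consider a sequence of discrepancy at most $\Delta$, realized by data distributions with $\mathrm{TV}(D_t,D_{t+1})\le\Delta$. Run DUSS with tolerance $\eta$, window size $m$, and a $\rho$-representative support, where $\rho+m\Delta\le\eta/4$. Then, for all $t\ge m$,*
$$\mathbb E\,\ell_{p_t}(z_{t+1})\le\tfrac32\eta+m\Delta+\sqrt{8\ln N(m)/m}. \tag{3}$$
*In particular, let $\varepsilon\in(0,1)$, $\rho=\varepsilon/100$ and $\eta=\varepsilon/2$. Then DUSS $(\Delta,\varepsilon)$-tracks $\mathcal D$ on such sequences whenever*
$$m\ge400\,\kappa\,\varepsilon^{-2}\ln(m+1)\qquad\text{and}\qquad\Delta\le\frac{\varepsilon}{10m}. \tag{4}$$

*Proof.* Each $z_i\in\mathcal Z_{t,m}$ satisfies
$$|u_t(R_i)-s_i|\le\rho+\mathrm{TV}(D_t,D_i)\le\rho+m\Delta\le\eta/4.$$
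So $u_t$ fits the window, and Theorem 4.2 gives $L_t(p_t)\le3\eta/2$. Applying (2) to the family of distributions on $\mathsf S$ gives (3). Under (4), we have $\rho+m\Delta\le0.11\,\varepsilon<\eta/4$. By (1), the right side of (3) is then at most $(0.75+0.1+\sqrt{0.02})\,\varepsilon<\varepsilon$. ∎

For constant $\kappa$, condition (4) admits the parameters of the source paper, $m=\Theta(\varepsilon^{-2}\log^4\varepsilon^{-1})$ and $\Delta=O(\varepsilon^3/\log^4\varepsilon^{-1})$. As in that paper, the implied constants must be chosen suitably. It also admits the shorter window $m=\Theta(\varepsilon^{-2}\log\varepsilon^{-1})$ with the faster drift $\Delta=\Theta(\varepsilon^3/\log\varepsilon^{-1})$.

**Reading the original statement.** Two points in the source formulation need care, and one example explains both. Let $\mathsf X=\mathsf S=\{x,y\}$, let every query be $\{x\}$, and let $s_t$ sweep back and forth across $[0,1]$ in steps of $\Delta$, where $1/\Delta$ is an integer. The process is deterministic, and at each time the best hypothesis has error $0$.

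First, the source paper writes $\varepsilon$ for both the tolerance and the target, and its proof yields error $O(\varepsilon)$. With $\eta=\varepsilon$, (3) and (4) give error below $7\varepsilon/4$. Some gap between tolerance and target is necessary. In the example with $\eta<1/2$, DUSS must update in infinitely many steps, and each of them begins with an error above $\eta$.

Second, Theorem 4.5 of the source paper prints $\log^{4}$ in its bound on $\Delta$, while the paragraph deriving it has $\log^{-4}$. We follow the derivation. With the printed exponent, $m\Delta/\varepsilon$ would be unbounded. A window in the example could then hold selectivities more than $3\eta$ apart, and by the second half of the proof of Theorem 4.2, DUSS could not terminate.

## REFERENCES

Anonymous. Learned cardinality estimation under query and data distribution drift. Manuscript under double-blind review, n.d.

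Peter L. Bartlett and Shahar Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

Moritz Hardt and Guy N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, pp. 61–70, 2010.

Xiao Hu, Yuxi Liu, Haibo Xiu, Pankaj K. Agarwal, Debmalya Panigrahi, Sudeepa Roy, and Jun Yang. Selectivity functions of range queries are learnable. In *SIGMOD*, pp. 959–972, 2022.

Jyrki Kivinen and Manfred K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1):1–63, 1997.

Vladimir Koltchinskii and Dmitry Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30(1):1–50, 2002.

Guillaume Lecué and Philippe Rigollet. Optimal learning with Q-aggregation. *Annals of Statistics*, 42(1):211–224, 2014.

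Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Jiří Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

Mehryar Mohri and Andres Muñoz Medina. New analysis and algorithm for learning with drifting distributions. In *ALT*, pp. 124–138, 2012.

Fangzhu Shen, Debmalya Panigrahi, and Sudeepa Roy. Selectivity estimation for linear queries via online learning. arXiv:2607.02895, 2026.

Peizhi Wu, Haoshu Xu, Ryan Marcus, and Zachary G. Ives. A practical theory of generalization in selectivity learning. *Proceedings of the VLDB Endowment*, 18(6), 2025.

## A PROOF OF LEMMA 4.1

Let $(A,a)$ be the pair used in the update. Put $b=a-\gamma\in(0,1]$, so that $\chi=\gamma^2/b\ge\gamma^2$. Before the update, $p(A)<b-\gamma$. Since $u$ fits the observation and $\gamma\le1/2$, we have $u(A)\ge b+\gamma/2\ge b+\gamma^2=b(1+\chi)$. Using $y/(1+y)\le\ln(1+y)\le y$, the increase of $\Phi$ is
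$$u(A)\ln(1+\chi)-\ln\big(1+\chi p(A)\big)\ \ge\ \chi b-\chi(b-\gamma)\ =\ \chi\gamma\ \ge\ \gamma^3.\qquad∎$$

## B PROOF OF LEMMA 4.4

Put $\theta=2\lambda$, and write $r_p(z)=p(R)-s$ for the signed error. All suprema are over $p\in\mathcal D$.

**One observation.** Let $z\sim W$, let $\sigma$ be an independent uniform sign, and abbreviate $r_p=r_p(z)$. We claim that every bounded $F:\mathcal D\to[0,\infty)$ satisfies
$$\mathbb E\sup F(p)\,e^{\lambda(\mathrm{err}_W(p)-|r_p|)}\ \le\ \mathbb E\sup F(p)\,e^{\theta\sigma r_p}. \tag{5}$$
Indeed,
$$\begin{aligned}
2\,\mathbb E\sup F(p)\,e^{\lambda(\mathrm{err}_W(p)-|r_p|)}
&\le\sup F(p)\,e^{\theta\,\mathrm{err}_W(p)}+\mathbb E\sup F(p)\,e^{-\theta|r_p|}\\
&\le\mathbb E\Big[\sup F(p)\,e^{\theta|r_p|}+\sup F(p)\,e^{-\theta|r_p|}\Big]\\
&\le\mathbb E\Big[\sup F(p)\,e^{\theta r_p}+\sup F(p)\,e^{-\theta r_p}\Big].
\end{aligned}$$
The first line is $2ab\le a^2+b^2$. The second is Jensen's inequality, since $\mathrm{err}_W(p)=\mathbb E|r_p|$. For the third, call the two suprema in the last line $M_+$ and $M_-$. In the line above it, the first supremum equals $\max(M_+,M_-)$, and the second is at most $\min(M_+,M_-)$. The last line is twice the right side of (5), which proves the claim.

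**All observations.** Let $\sigma_1,\dots,\sigma_m$ be uniform signs, independent of each other and of the observations. We have
$$e^{\lambda G}=\sup\prod_{i=1}^m e^{\lambda(\mathrm{err}_{W_i}(p)-|r_p(z_i)|)}.$$
For $i=1,\dots,m$ in turn, replace the $i$-th factor by $e^{\theta\sigma_ir_p(z_i)}$. No replacement decreases the expectation: condition on all $(z_j,\sigma_j)$ with $j\ne i$, and apply (5) with $F$ equal to the product of the other factors. Hence
$$\mathbb E\,e^{\lambda G}\le\mathbb E\sup\exp\Big(\theta\sum_{i=1}^m\sigma_i\big(p(R_i)-s_i\big)\Big).$$

Now fix the observations. The exponent is the mean under $p$ of the function
$$f(x)=\theta\sum_{i=1}^m\sigma_i\big(\mathbf 1[x\in R_i]-s_i\big),$$
which is constant on each cell of $R_1,\dots,R_m$. A mean is at most a maximum, so the supremum is at most $\sum_x e^{f(x)}$, where $x$ runs over one point from each cell. There are at most $N(m)$ terms. Over the signs, each has expectation at most $(\cosh\theta)^m\le e^{\theta^2m/2}=e^{2\lambda^2m}$. This proves the first bound.

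Finally, Jensen's inequality gives $\mathbb E\,G\le\lambda^{-1}\ln N(m)+2\lambda m$. The infimum over $\lambda>0$ is $\sqrt{8m\ln N(m)}$. ∎

## C SAMPLE COMPLEXITY IN THE STATIC SETTING

We prove Theorem 2.1. Apply Lemma 4.4 with all $W_i=W$ and $\lambda=\varepsilon/16$. By Markov's inequality,
$$\Pr[G>m\varepsilon/4]\le N(m)\,e^{-m\varepsilon^2/128}.$$
Let $L$ denote the average loss on the sample, and fix $q\in\mathcal D$ whose expected error is within $\varepsilon/4$ of the infimum. By Hoeffding's inequality for independent variables in $[0,1]$,
$$\Pr[L(q)>\mathrm{err}_W(q)+\varepsilon/4]\le e^{-m\varepsilon^2/8}.$$
The two probabilities sum to at most $\delta$. Outside these events,
$$\mathrm{err}_W(\hat p)\le L(\hat p)+\tfrac\varepsilon4\le L(q)+\tfrac\varepsilon2\le\mathrm{err}_W(q)+\tfrac{3\varepsilon}4\le\inf_{\mathcal D}\mathrm{err}_W+\varepsilon.$$
Substituting (1) into the condition on $m$ gives the stated sample complexity. ∎
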